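# The Complexity of Reference-Point Cone Avoidance in Constrained Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogunleye, Yao, Zhang and Bui recently proposed a homotopy method for constrained multiobjective optimization. Its convergence theorem requires a reference point that avoids the translated normal cones at all other feasible points. We prove that deciding whether a system of polynomial constraints meets their hypotheses for some reference point is complete for $\exists\forall\mathbb R$, the second level of the real polynomial hierarchy. The lower bound holds for quadratic constraints that satisfy the linear independence constraint qualification and define a set diffeomorphic to a box.

Weakening the hypothesis does not remove the difficulty. In our negative instances, almost every initial point has a neighborhood on which the homotopy fails for some strongly convex quadratic objective. Consequently, an objective-independent condition is $\exists\forall\mathbb R$-hard to test if it follows from theirs and still guarantees convergence of the same homotopy from almost all points of a fixed set of positive measure.

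With only quadratic inequalities and polynomially bounded integer coefficients, these problems are $\Sigma_2^p$-hard, and testing one given reference point is coNP-hard.

## 1 Multiobjective Optimization with Polynomial Constraints

Multiobjective optimization (MOO) studies decisions that are judged by several competing criteria; see Miettinen (1999). We consider the problem

$$
\min_{x\in\mathbb R^n}\ f(x)\qquad\text{s.t.}\qquad g(x)\le 0,\quad h(x)=0, \tag{1}
$$

where $f=(f_1,\dots,f_p)$ is smooth and $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_s)$ are polynomial. Let $\Omega$ be the feasible set, and let $\Omega^0=\{x\in\Omega: g(x)<0\}$. The normal cone at $x\in\Omega$ is

$$
\mathcal N(x)=\{J_g(x)^Tu+J_h(x)^Tv:\ u\ge0,\ u_ig_i(x)=0\text{ for all }i,\ v\in\mathbb R^s\}.
$$

A feasible point is a Karush–Kuhn–Tucker (KKT) point of (1) if $-J_f(x)^Tw\in\mathcal N(x)$ for some $w\ge 0$ with $\sum_i w_i=1$.

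Probability-one homotopies go back to Chow, Mallet-Paret and Yorke (1978). Feng, Lin and Yu (1998) used a combined homotopy to reach KKT points of nonconvex programs under the normal cone condition, which forbids outward normal rays to meet $\Omega$ again. Related conditions were used for MOO by Song and Yao (2008) and Zhao et al. (2012). Ogunleye et al. (2026) require only that the translated cones miss one reference point $x^0$. They observe that, once $x^0$ is chosen, this can be tested through an auxiliary feasibility problem. Two questions remain. How hard is it to decide whether a suitable $x^0$ exists? Could a more general hypothesis be easier to verify?

Other hypotheses in optimization are known to be intractable. Examples include convexity (Ahmadi et al. 2013) and attainment of the optimal value (Ahmadi and Zhang 2020), both of which are NP-hard to test. Our questions belong to the second level of the real hierarchy. Known complete problems at that level include the compact escape problem (D'Costa et al. 2021) and the Hausdorff distance of semialgebraic sets (Jungeblut, Kleist and Miltzow 2024), by the results of Schaefer and Štefankovič (2024). We know of no earlier lower bound for testing the cone conditions of homotopy methods. The reduction to quartics, the separation bound and the use of repeated squaring below are standard tools from this literature. The new ingredients are the feasible sets of Section 3 and the analysis of the homotopy on them.

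We obtain the following results.

1. Deciding whether the hypotheses of Ogunleye et al. (2026) hold for some reference point is $\exists\forall\mathbb R$-complete, already for quadratic constraints (Theorem 1).

2. For quadratic inequalities with polynomially bounded integer coefficients, the problem is $\Sigma_2^p$-hard. Testing a given rational point is coNP-hard (Theorem 2).

3. The $\exists\forall\mathbb R$ and $\Sigma_2^p$ lower bounds extend to every weaker condition on the constraints that still gives an objective-independent convergence guarantee for the same homotopy (Theorem 3).

Section 2 recalls the homotopy framework and the quantified problems from which we reduce. Section 3 constructs the feasible sets and proves the theorems. Section 4 gives two examples, and Section 5 lists open questions.

## 2 Homotopy Framework and Complexity Background

### 2.1 Assumptions on the Feasible Set

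Ogunleye et al. (2026) work under three assumptions.

**(A)** $\Omega$ is nonempty and bounded.

**(B)** At each $x\in\Omega$, the gradients of the equality constraints and of the active inequality constraints are linearly independent.

**(C)** The reference point $x^0$ lies in $\Omega^0$, and the only $x\in\Omega$ with $x^0\in x+\mathcal N(x)$ is $x^0$.

Here the two parts of their condition (C) have been merged. We call $x^0$ *admissible* if it satisfies (C). Equivalently, $x^0\in\Omega^0$ is the only KKT point on $\Omega$ of

$$d(x)=\tfrac12\|x-x^0\|^2 .$$

### 2.2 The Homotopy Map and Its Failure

An *initial point* is a vector $\omega^0=(x^0,w^0,u^0,0)$ with $x^0\in\Omega^0$, $u^0>0$, $w^0>0$ and $\sum_i w_i^0=1$. Initial points carry the product of the volume measures on $\Omega^0$, the simplex and the orthant. The homotopy equations of Ogunleye et al. (2026) are

$$
\begin{aligned}
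(1-t)\big(J_f(x)^Tw+J_g(x)^Tu\big)+J_h(x)^Tv+t(x-x^0)&=0,\\
h(x)&=0,\\
u_ig_i(x)-t\,u_i^0g_i(x^0)&=0\qquad(1\le i\le m),\\
(1-t)\Big(1-\sum_j w_j\Big)-t\big(w_i^{3/2}-(w_i^0)^{3/2}\big)&=0\qquad(1\le i\le p).
\end{aligned}\tag{2}
$$

Let $Z(\omega^0)$ be their solution set in $\Omega\times\mathbb R_+^{p+m}\times\mathbb R^s\times(0,1]$. Theorem 1 of that paper states that, under (A)–(C) and for almost every $\omega^0$, a curve in $Z(\omega^0)$ leads from $(\omega^0,1)$ to the KKT set as $t\to0$. Our proofs do not use this theorem.

**Definition 1.** The homotopy *stalls* at $\omega^0$ if $t>1/2$ on the whole connected component of $Z(\omega^0)$ that contains $(\omega^0,1)$.

**Definition 2.** An initial point is *unsafe* if it has a neighborhood $U$, and there is a strongly convex quadratic $f_*$ with exactly one KKT point on $\Omega$, such that the following holds. Whenever the gradients of $f_1,\dots,f_p$ are uniformly close enough to $\nabla f_*$ on $\Omega$, the homotopy stalls at every initial point in $U$.

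Thus failure at an unsafe point survives small perturbations of both the initial point and the objectives.

**Lemma 1.** *On $Z(\omega^0)$ we have $w=w^0$.*

*Proof.* By the last line of (2), the numbers $w_i^{3/2}-(w_i^0)^{3/2}$ all equal $(1-t)(1-\sum_jw_j)/t$. If this common value is positive, then $\sum_jw_j<1$, although $w_i>w_i^0$ for every $i$. This is impossible. A negative value is excluded in the same way. ∎

### 2.3 Quantified Polynomial Problems

The class $\exists\forall\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences $\exists a\,\forall y\ \Psi(a,y)$ over the reals. Here $\Psi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ are defined likewise. Throughout, powers in the input are written as repeated products.

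A *test polynomial* is an integer polynomial $F(a,y)$ of degree at most four that is nonnegative on $[-1,1]^k\times[-1,1]^l$. We allow $k=0$. Put

$$
\mu(a)=\min_{y\in[-1,1]^l}F(a,y),\qquad \operatorname{val}(F)=\max_{a\in[-1,1]^k}\mu(a).
$$

**Lemma 2.** *Deciding whether a test polynomial has $\operatorname{val}(F)>0$ is $\exists\forall\mathbb R$-hard.*

*Proof.* Schaefer and Štefankovič (2024, Corollary 2.12) show that deciding

$$\forall a\in[-1,1]^k\ \ \exists y\in[-1,1]^l:\ G(a,y)=0$$

for an integer polynomial $G$ is $\forall\exists\mathbb R$-complete. Add a $y$-variable for each successive partial product in each monomial of $G$. These products lie in $[-1,1]$. Each new variable is defined by a quadratic equation, and $G=0$ becomes linear. Let $F$ be the sum of the squared residuals of all these equations. The sentence is false exactly when $\operatorname{val}(F)>0$. ∎

**Lemma 3.** *There is an absolute constant $c_1$ such that every test polynomial of encoding length $L\ge2$ has $\operatorname{val}(F)=0$ or $\operatorname{val}(F)\ge 2^{-2^{L^{c_1}}}$.*

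*Proof.* The half-line $(-\infty,\operatorname{val}(F)]$ is defined by a formula with one free variable, two quantifier blocks of sizes $k$ and $l$, and polynomials of degree at most four. By effective quantifier elimination (Basu, Pollack and Roy 2006, Theorem 14.16), it has a quantifier-free description by univariate integer polynomials whose coefficients have at most $b=L\,2^{c(k+1)(l+1)}$ bits, with $c$ absolute. The endpoint of the half-line is a root of a nonzero polynomial in this description. By Cauchy's bound, a nonzero root has modulus at least $1/(1+2^b)$. ∎

**Lemma 4.** *From a 3-CNF formula $\chi(\alpha,\beta)$ with $\alpha\in\{\pm1\}^k$, one can compute in polynomial time a test polynomial $F$ with polynomially bounded coefficients and $a\in[-1,1]^k$, with the following property. If $\chi(\alpha,\cdot)$ is unsatisfiable for some $\alpha$, then $\operatorname{val}(F)\ge1$. Otherwise $\operatorname{val}(F)=0$.*

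*Proof.* Let $+1$ mean true. Take $y=(b,b',\beta)$, and read each literal $\ell$ of $\chi(b,\beta)$ as the number $\pm b_i$ or $\pm\beta_j$. Set

$$
F=\sum_{i=1}^k\Big[(1-b_i^2)+\big(a_ib_i-(b_i')^2\big)^2\Big]+\sum_{\text{clauses }C}\ \prod_{\ell\in C}(1-\ell).
$$

Every summand is nonnegative on the cube.

Suppose that $\chi(\alpha,\cdot)$ is unsatisfiable, and take $a=\alpha$. If $a_ib_i\le0$ for some $i$, the $i$th bracket is at least $1$. Otherwise $b$ has the signs of $\alpha$. Rounding $\beta$ to signs then falsifies some clause. All literals of that clause have $\ell\le0$, so its product is at least $1$. Hence $\mu(\alpha)\ge1$.

Suppose instead that every $\chi(\alpha,\cdot)$ is satisfiable. Given $a$, choose $b\in\{\pm1\}^k$ with $a_ib_i\ge0$, put $b_i'=\sqrt{|a_i|}$, and choose $\beta$ satisfying $\chi(b,\cdot)$. Then $F=0$. ∎

## 3 Construction and Hardness Analysis

### 3.1 The Constraint System

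Fix a test polynomial $F$. Let $K\ge2$ be an integer that bounds $k+l$ and the absolute values of the coefficients of $F$. In this section, $O(\eta)$ denotes a scalar, vector or matrix of norm at most $K^c\eta$, where $c$ is an absolute constant. Let

$$
0<\gamma\le K^{-c_0},\qquad \delta=\gamma^4,\qquad \tau=\delta^8 .
$$

The absolute integer $c_0\ge2$ is chosen last, so that each of the finitely many $O(\gamma)$ terms below is as small as required. Define

$$
W_0(a,y,\theta)=1-\tfrac23\theta^2+\tfrac15\theta^4+\gamma^2\big(F(a,y)-\gamma\big).
$$

The feasible set will be a thickened graph of the height function $\theta W_0$, whose slope in $\theta$ is $(1-\theta^2)^2+\gamma^2(F-\gamma)$. A zero of $F$ therefore creates small folds near $\theta=\pm1$, and every reference point is far from one of them. We shrink $y$ and $\theta$ by the factor $\delta$, so that the distance function detects a fold at any $y$. We leave $a$ at unit scale, so that the reference point selects it.

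Auxiliary coordinates make the constraints quadratic. Write $(\xi_0,\dots,\xi_{k+l})=(1,a,y)$. Then $F=\mathcal F\big((\xi_i\xi_j)_{i\le j}\big)$ for a quadratic form $\mathcal F$ whose coefficients are those of $F$. The decision vector is

$$x=(a,Y,\Theta,z,\varphi),\qquad a\in\mathbb R^k,\quad Y\in\mathbb R^l,\quad \Theta,\varphi\in\mathbb R .$$

The entries of $z$ are, in order, $z_i$ $(1\le i\le k)$, $z_{ij}$ $(0\le i\le j\le k+l)$, $z_F$, $z_\Theta$ and $z_W$. With $(\sigma_0,\dots,\sigma_{k+l})=(\delta,z_1,\dots,z_k,Y_1,\dots,Y_l)$, their target values are

$$
\begin{gathered}
P_i=\delta a_i,\qquad P_{ij}=\sigma_i\sigma_j,\qquad P_F=\mathcal F\big((z_{ij})\big),\qquad P_\Theta=\Theta^2,\\
P_W=\delta^4-\tfrac23\delta^2z_\Theta+\tfrac15z_\Theta^2+\gamma^2z_F-\gamma^3\delta^4 .
\end{gathered}
$$

Let $\Omega$ be given by

$$
|a_i|\le1,\quad |Y_j|\le\delta,\quad |\Theta|\le2\delta,\quad |z_\nu-P_\nu(x)|\le\tau,\quad |\delta^5\varphi-\Theta z_W|\le\delta^5\tau, \tag{3}
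$$

where $\nu$ runs over all indices of $z$. Each condition in (3) is a pair of inequalities of degree at most two.

Consider the map

$$
x\longmapsto q=(a,Y,\Theta,r,r_0),\qquad r=z-P(x),\quad r_0=\varphi-\delta^{-5}\Theta z_W .
$$

It is triangular with unit diagonal. Hence it has a polynomial inverse $X$ with Jacobian determinant $1$. Moreover, $\Omega=X(Q)$ for a box $Q$, and every $g_i\circ X$ is affine. The active constraint gradients are nonzero multiples of distinct rows of an invertible matrix, so (A) and (B) hold. A point $X(q)$ is a KKT point of a smooth function $\psi$ exactly when

$$
\langle\nabla(\psi\circ X)(q),\hat q-q\rangle\ge0\qquad\text{for all }\hat q\in Q. \tag{4}
$$

Write $y=Y/\delta\in[-1,1]^l$ and $\theta=\Theta/\delta\in[-2,2]$. Partial derivatives below refer to the coordinates $(a,y,\theta,r,r_0)$. Let $x'$ and $q'$ denote $x$ and $q$ without their last entries.

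**Lemma 5.** *The following statements hold on $Q$.*

*(i) The vector $x'$ depends only on $q'$, and $\|D_{q'}x'-I\|\le1/8$.*

*(ii) We have $\varphi=\theta W+r_0$, where $W=W_0+R\ge2/5$ does not depend on $r_0$. The function $R$, its first derivatives in $(a,y,\theta)$, and $r\cdot\nabla_rR$ are $O(\delta^4)$. In particular,*

$$
\varphi=\theta W_0+O(\delta^4),\qquad
\partial_\theta\varphi=(1-\theta^2)^2+\gamma^2(F-\gamma)+O(\delta^4),\qquad
\nabla_a\varphi=O(\gamma^2). \tag{5}
$$

*(iii) For every $x^0\in\Omega$,*

$$
d=\tfrac12\|a-a^0\|^2+\tfrac12(\varphi-\varphi^0)^2+E,\qquad E,\ \partial_\theta E,\ \nabla_aE=O(\delta). \tag{6}
$$

*Proof.* Successive substitution gives $z_i=O(\delta)$, then $z_{ij},z_\Theta=O(\delta^2)$, and then $z_F,z_W=O(\delta^4)$. Hence $DP=O(\gamma^2)$ on $\Omega$. The Jacobian of $x'\mapsto q'$ is therefore $I+O(\gamma^2)$, and so is its inverse. This proves (i). Together with $(Y,\Theta,z)=O(\delta)$, it also proves (iii).

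Put $W=\delta^{-4}z_W$, so that $\varphi=\theta W+r_0$. As a function of $(a,y,\theta,r)$, the entry $z_W$ is a polynomial of degree at most four with $O(1)$ coefficients. It equals $\delta^4W_0$ when $r=0$. Thus every monomial of $R=W-W_0$ contains a factor $r_\nu$ and has coefficient $O(\delta^{-4})$. Since $|r_\nu|\le\delta^8$, the bounds on $R$ follow. Finally, $1-\frac23\theta^2+\frac15\theta^4\ge\frac49$ and $F\ge0$, which gives $W\ge2/5$. ∎

We also use an elementary inequality. If a smooth map $\Phi$ satisfies $\|D\Phi-I\|\le1/4$ on a convex set, then on that set

$$
\langle\Phi(q)-\Phi(\hat q),\,D\Phi(q)(q-\hat q)\rangle\ge\tfrac7{16}\|q-\hat q\|^2. \tag{7}
$$

Indeed, both vectors in the inner product lie within $\frac14\|q-\hat q\|$ of $q-\hat q$.

### 3.2 Admissible and Inadmissible Reference Points

**Lemma 6.** *If $a^0\in(-1,1)^k$ and $\mu(a^0)\ge3\gamma$, then $x^0=X(a^0,0,\dots,0)$ is admissible.*

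*Proof.* The point $q^0=(a^0,0,\dots,0)$ is interior to $Q$, and $\varphi^0=0$. Let $x=X(q)$ be a KKT point of $d$. We distinguish three cases.

*Case 1: $|\theta|>1/2$ and $F(a,y)\ge2\gamma$.* By Lemma 5(ii), $\varphi$ has the sign of $\theta$ and $|\varphi|\ge1/6$. By (5), $\partial_\theta\varphi\ge\gamma^3/2$. Then (6) gives

$$
\operatorname{sign}(\theta)\,\partial_\theta d\ge\tfrac1{12}\gamma^3-O(\gamma^4)>0 .
$$

Moving $\theta$ toward $0$ is a feasible descent direction, contrary to (4).

*Case 2: $|\theta|>1/2$ and $F(a,y)<2\gamma$.* Here $F(a^0,y)-F(a,y)>\gamma$, so $a\ne a^0$ and $\gamma=O(\|a-a^0\|)$. By (5) and (6),

$$
\langle\nabla_ad,a-a^0\rangle=\|a-a^0\|^2+O(\gamma^2)\|a-a^0\|=\big(1+O(\gamma)\big)\|a-a^0\|^2>0 .
$$

Moving $a$ toward $a^0$ again contradicts (4).

*Case 3: $|\theta|\le1/2$.* We have $\partial_{r_0}d=\varphi$. If $\varphi>0$, then (4) forces $r_0=-\tau$. Then $\theta W=\varphi+\tau>0$, so $\theta>0$. Likewise, $\varphi<0$ implies $\theta<0$. Hence $\varphi\theta\ge0$, and $\theta=0$ implies $\varphi=0$.

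Let $V$ denote differentiation in the direction $(q'-(q^0)',0)$, that is,

$$V=(a-a^0)\cdot\nabla_a+y\cdot\nabla_y+\theta\,\partial_\theta+r\cdot\nabla_r .$$

Lemma 5(ii) gives

$$V\varphi=\theta\,(W+VW)=\theta\big((1-\theta^2)^2+O(\gamma^2)\big).$$

The second factor is positive, so $\varphi\,V\varphi\ge0$. By Lemma 5(i) and (7),

$$
Vd=V\big(\tfrac12\|x'-(x^0)'\|^2\big)+\varphi\,V\varphi\ge\tfrac7{16}\|q'-(q^0)'\|^2 .
$$

On the other hand, (4) gives $Vd\le0$. Therefore $q'=(q^0)'$. In particular $\theta=0$, so $\varphi=0$ and $x=x^0$. ∎

For the converse, let $T_\pm=\{x\in\Omega:\pm\theta\ge1\}$.

**Lemma 7.** *Let $x^0\in\Omega^0$ with $\mu(a^0)=0$. Put $T=T_+$ if $\varphi^0\le0$, and $T=T_-$ otherwise. Then every point of $T$ nearest to $x^0$ has $|\theta|>1$ and is a local minimizer of $d$ on $\Omega$ different from $x^0$. In particular, $x^0$ is not admissible.*

*Proof.* The estimates used below are unchanged under $(\theta,\varphi,\varphi^0)\mapsto(-\theta,-\varphi,-\varphi^0)$, so assume $\varphi^0\le0$. On $T_+$ we have $\varphi-\varphi^0\ge1/3$. In particular, $x^0\notin T_+$.

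Suppose that a nearest point $x$ has $\theta=1$. Choose $\hat y\in[-1,1]^l$ with $F(a^0,\hat y)=0$. Let $\hat x\in T_+$ have coordinates $(a,y,\theta,r,r_0)=(a^0,\hat y,1,0,0)$. From $d(x)\le d(\hat x)$ and (6) we obtain

$$
(\varphi-\hat\varphi)(\varphi+\hat\varphi-2\varphi^0)\le O(\delta).
$$

The second factor is at least $2/3$. By (5), the first equals $\gamma^2F(a,y)+O(\delta^4)$. Hence $F(a,y)=O(\gamma^2)$, and (5) gives $\partial_\theta\varphi\le-\gamma^3/2$ at $x$. Consequently

$$
\partial_\theta d\le-\tfrac16\gamma^3+O(\gamma^4)<0 .
$$

Increasing $\theta$ keeps the point in $T_+$ and decreases $d$, a contradiction.

Thus $\theta>1$, and $T_+$ is a neighborhood of $x$ in $\Omega$. So $x$ is a local minimizer of $d$ on $\Omega$, and by (4) it is a KKT point. ∎

### 3.3 Stalling of the Continuation Path

We next show that the second local minimizer can be used to stop the method itself.

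**Lemma 8.** *There is a Lebesgue null set such that, for every $p\ge1$, each initial point with $\mu(a^0)=0$ and with $x^0$ outside this set is unsafe. The same holds if the inequalities (3) are multiplied by positive constants.*

*Proof.* The constants in this proof need not be polynomial in $K$.

*Step 1: quadratic growth.* The functions

$$\psi_\pm(\zeta)=\max_{x\in T_\pm}\big(\langle x,\zeta\rangle-\tfrac12\|x\|^2\big)$$

are convex and Lipschitz. By Alexandrov's theorem (Evans and Gariepy 1992, §6.4), both have second-order Taylor expansions at every point outside a null set. Let $x^0$ be such a point. Choose $T$ as in Lemma 7, let $\psi$ be the corresponding function, and let $x^*=X(q^*)$ be a point of $T$ nearest to $x^0$.

The point $x^*$ is a subgradient of $\psi$ at $x^0$, so it is the gradient there. The Taylor expansion and the Lipschitz bound give $C>0$ with

$$\psi(x^0+\zeta)\le\psi(x^0)+\langle x^*,\zeta\rangle+C\|\zeta\|^2\qquad\text{for all }\zeta .$$

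For $x\in T$, this yields $d(x)-d(x^*)\ge\langle x-x^*,\zeta\rangle-C\|\zeta\|^2$. Taking $\zeta=(x-x^*)/(2C)$ gives $d(x)-d(x^*)\ge\|x-x^*\|^2/(4C)$. Since $T$ is a neighborhood of $x^*$ in $\Omega$, there is $\kappa>0$ such that

$$
d(X(q))-d(x^*)\ge\kappa\|q-q^*\|^2\qquad\text{for }q\in Q\text{ near }q^*. \tag{8}
$$

*Step 2: a separating sphere.* Put $\Delta=q-q^*$ and $A(q)=\langle\nabla(d\circ X)(q),\Delta\rangle$. Because $Q$ is a box, $q^*+2\Delta\in Q$ whenever $q\in Q$ and $\Delta$ is small. Taylor expansion about the midpoint $q$, followed by (8), gives

$$
2A(q)\ge d\big(X(q^*+2\Delta)\big)-d(x^*)-C'\|\Delta\|^3\ge4\kappa\|\Delta\|^2-C'\|\Delta\|^3 .
$$

We can therefore fix $\rho>0$ such that $A>0$ on $\Sigma=\{q\in Q:\|\Delta\|=\rho\}$ and $\|X^{-1}(x^0)-q^*\|>\rho$.

Keep $q^*$ and $\rho$ fixed, and let the initial point, on which $A$ depends, vary in a small neighborhood $U$. Both strict inequalities persist. There are also constants $C_1,C_2>0$ such that, throughout $U$,

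$$|A|\le C_1\ \text{ on }Q,\qquad \sum_iu_i^0|g_i(x^0)|\le C_2 .$$

*Step 3: the objective.* Let $\Lambda=\operatorname{diag}(1,\dots,1,\lambda)$. Then

$$
\Lambda\,DX\,\Lambda^{-1}=\begin{pmatrix}D_{q'}x'&0\\ \lambda D_{q'}\varphi&1\end{pmatrix}.
$$

By Lemma 5(i), this matrix is within $1/4$ of the identity on $Q$ if $\lambda>0$ is small. Set $f_*(x)=\frac M2\|\Lambda(x-x^*)\|^2$. Applying (7) to $\Lambda\circ X\circ\Lambda^{-1}$ gives

$$
\langle\nabla(f_*\circ X)(q),\Delta\rangle\ge\tfrac7{16}M\|\Lambda\Delta\|^2 . \tag{9}
$$

By (4), $x^*$ is the only KKT point of $f_*$. Choose $M$ so large that the right side of (9) is at least $C_1+C_2+1$ whenever $\|\Delta\|\ge\rho$. If all $\nabla f_j$ are close enough to $\nabla f_*$, then

$$
\langle\nabla(f_j\circ X)(q),\Delta\rangle>C_1+C_2\qquad(q\in Q,\ \|\Delta\|\ge\rho,\ 1\le j\le p). \tag{10}
$$

*Step 4: the zero set.* Take an initial point in $U$ and a solution of (2) with $x=X(q)$ and $\|\Delta\|\ge\rho$. Form the inner product of the first equation with $DX(q)\Delta$. Since $w=w^0$ by Lemma 1, and each $g_i\circ X$ is affine, we obtain

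$$
(1-t)S+tA(q)=0,\qquad
S=\sum_jw_j^0\langle\nabla(f_j\circ X)(q),\Delta\rangle+\sum_iu_i\big(g_i(x)-g_i(x^*)\big). \tag{11}
$$

Here $-u_ig_i(x^*)\ge0$ and $\sum_iu_ig_i(x)=t\sum_iu_i^0g_i(x^0)\ge-C_2$. Hence $S>C_1$ by (10).

On $\Sigma$, both $S$ and $A$ are positive, so (11) has no solution there. The component of the initial point therefore stays in $\{\|\Delta\|>\rho\}$. On that set $S>C_1\ge|A|$, so (11) forces $t>1/2$. ∎

### 3.4 Hardness Results

The number $\gamma$ required by Lemma 3 has exponentially many digits. Equality constraints allow a short description of it.

**Lemma 9.** *Let $\gamma=2^{-2^N}\le K^{-c_0}$. In time polynomial in $N$ and the length of $F$, one can write a quadratic system in variables $(\varepsilon,x)$ whose feasible set is $\{\varepsilon^*\}\times\Omega$. It satisfies (A) and (B). A point $(\varepsilon^*,x^0)$ is admissible exactly when $x^0$ is, and unsafe initial points remain unsafe.*

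*Proof.* Let $\varepsilon=(\varepsilon_0,\dots,\varepsilon_N,\gamma_1,\dots,\gamma_{52})$, and impose

$$
2\varepsilon_0=1,\qquad \varepsilon_{i+1}=\varepsilon_i^2,\qquad \gamma_1=\varepsilon_N,\qquad \gamma_{j+1}=\gamma_1\gamma_j .
$$

This triangular system has a unique solution $\varepsilon^*$ and an invertible Jacobian. In (3), replace each power $\gamma^j$ by $\gamma_j$. The highest power that occurs is $\delta^5\tau=\gamma^{52}$. Such powers multiply only terms of degree at most one in $x$, so the constraints remain quadratic.

The equality gradients span exactly the $\varepsilon$-directions. Hence (B) is preserved, and the new normal cone is $\mathbb R^{N+53}\times\mathcal N(x)$. This proves the claim about admissibility.

Every solution of the new homotopy equations has $\varepsilon=\varepsilon^*$. Deleting $\varepsilon$ and $v$ maps it continuously to a solution of the old equations for the objectives $f_j(\varepsilon^*,\cdot)$. Stalling is therefore inherited, and $f_*+\|\varepsilon-\varepsilon^*\|^2$ serves in Definition 2. ∎

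**Theorem 1.** *There is a polynomial-time algorithm that converts an $\exists\forall$ sentence over the reals into a system of quadratic equality and inequality constraints. The system satisfies (A) and (B), its feasible set is diffeomorphic to a box, and:*

*(i) if the sentence is true, an admissible reference point exists;*

*(ii) if the sentence is false, no admissible reference point exists, and for every $p\ge1$ almost every initial point is unsafe.*

*Deciding whether a system of polynomial constraints with rational coefficients satisfies (A), (B) and, for some $x^0$, (C) is $\exists\forall\mathbb R$-complete.*

*Proof.* By Lemma 2, the sentence can be replaced by the statement $\operatorname{val}(F)>0$ for a test polynomial $F$. By Lemma 3, we can choose a polynomially bounded $N$ such that $\gamma=2^{-2^N}\le K^{-c_0}$ and either $\operatorname{val}(F)=0$ or $\operatorname{val}(F)\ge4\gamma$. The algorithm outputs the system of Lemma 9.

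If $\operatorname{val}(F)\ge4\gamma$, continuity of $\mu$ gives $a^0\in(-1,1)^k$ with $\mu(a^0)\ge3\gamma$. Lemma 6 then proves (i). If $\operatorname{val}(F)=0$, then $\mu$ vanishes identically, and Lemmas 7 and 8 prove (ii).

For membership in $\exists\forall\mathbb R$, quantify existentially over $x^0\in\Omega^0$ and a number $B$. Then require the following for all $x\in\Omega$ and all $(u,v)$ with $u_ig_i(x)=0$ for every $i$:

- $\|x\|^2\le B$;
- $J_g(x)^Tu+J_h(x)^Tv=0$ implies $(u,v)=0$;
- $u\ge0$ and $x^0-x=J_g(x)^Tu+J_h(x)^Tv$ imply $x=x^0$.

This sentence has polynomial length and expresses (A), (B) and (C). ∎

The next theorem shows that hardness does not depend on equality constraints or on very small constants.

**Theorem 2.** *Consider systems of quadratic inequalities that satisfy (A) and (B) and whose integer coefficients are polynomially bounded in the number of variables.*

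*(i) It is $\Sigma_2^p$-hard to distinguish systems with an admissible point from systems in which no point is admissible and almost every initial point is unsafe.*

*(ii) It is coNP-hard to decide whether a given rational point of $\Omega^0$ is admissible.*

*Proof.* Deciding whether a 3-CNF formula $\chi(\alpha,\cdot)$ is unsatisfiable for some $\alpha$ is $\Sigma_2^p$-complete (Stockmeyer 1976). Delete repeated clauses and take $F$ from Lemma 4. Then $K$ can be chosen polynomial in the number of variables. Put $\gamma=K^{-c_0}\le1/4$, and multiply the inequalities (3) by $15\gamma^{-52}$. Their coefficients become polynomially bounded integers. Since $\operatorname{val}(F)=0$ or $\operatorname{val}(F)\ge4\gamma$, Lemmas 6–8 prove (i).

For (ii), take $k=0$ and $x^0=X(0)$, a rational point computable in polynomial time. By Lemmas 6 and 7, it is admissible exactly when $\chi$ is unsatisfiable. ∎

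**Theorem 3.** *Fix $p\ge1$. Let (D) be any condition on constraint systems that has the following two properties whenever (A) and (B) hold.*

*(a) If an admissible point exists, then (D) holds.*

*(b) If (D) holds, there is a set $\mathcal S$ of initial points, of positive measure and independent of the objectives, with the following guarantee. For every choice of strongly convex quadratic objectives and almost every $\omega^0\in\mathcal S$, some curve in $Z(\omega^0)$ starts at $(\omega^0,1)$ and has $t\to0$.*

*Then deciding (D) is $\exists\forall\mathbb R$-hard for quadratic systems satisfying (A) and (B). It is $\Sigma_2^p$-hard for the systems of Theorem 2.*

*Proof.* By (a), condition (D) holds in the positive instances of Theorems 1 and 2(i). Suppose that it holds in a negative instance. Almost every initial point is then unsafe, and countably many of the neighborhoods from Definition 2 cover all unsafe points. One of them meets $\mathcal S$ in positive measure. For its objective, the choice $f_1=\dots=f_p=f_*$ contradicts (b). Thus (D) separates the positive instances from the negative ones. ∎

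Property (b) has the form of the guarantee in Ogunleye et al. (2026), where $\mathcal S$ consists of the initial points with admissible $x^0$. That set has positive measure when it is nonempty, because admissibility is an open condition in $\Omega^0$. To see this, suppose that points $x_j^0$ converge to an admissible $x^0$ and that their distance functions have KKT points $x_j\ne x_j^0$. By (A) and (B), every limit point of $(x_j)$ is a KKT point for $x^0$, so $x_j\to x^0$. The chords $x_j^0-x_j$ then become tangent to $\Omega^0$ and cannot be normal to it.

Theorem 3 thus limits every extension of their convergence theorem that keeps the homotopy and the form of the guarantee. If such a hypothesis could be rewritten in polynomial time as the feasibility of a polynomial system, then $\exists\forall\mathbb R=\exists\mathbb R$. A rewriting as infeasibility would give $\exists\forall\mathbb R=\forall\mathbb R$. By comparison, deciding whether a given rational point is globally Pareto optimal for polynomial data lies in $\forall\mathbb R$.

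## 4 Examples

**Example 1 (Admissible Points of Doubly Exponentially Small Volume).** Let $k=1$ and

$$
F=(2y_0-1)^2+\sum_{j=1}^{J}(y_j-y_{j-1}^2)^2+\big(a(a-y_J)-2y_{J+1}^2\big)^2 .
$$

At a zero of $F$ we have $y_J=\eta:=2^{-2^J}$. Since $a(a-\eta)\le2$ on $[-1,1]$, it follows that $\mu(a)>0$ exactly when $0<a<\eta$.

The construction in the proof of Theorem 1 gives a quadratic system, of size polynomial in $J$, that has admissible points. By Lemma 7, all of them satisfy $0<a<\eta$. Since $X$ preserves volume, they occupy less than the fraction $2^{-2^J}$ of the feasible set. Uniform sampling therefore needs at least $2^{2^J}$ trials on average to hit one. By Lemma 8, almost every initial point outside this slab is unsafe. These conclusions need no complexity assumption.

**Example 2 (Dependence on Scaling).** Inequality (9) holds for every $x^*\in\Omega$, with the same $\Lambda$. Hence every strictly feasible point of the rescaled set $\Lambda\Omega$ is admissible, even when $\Omega$ has no admissible point. Rescaling one coordinate can thus change the answer completely. Our lower bounds concern Assumption (C) and the homotopy (2) in the given coordinates. They do not show that KKT points are hard to compute on these sets by other means.

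## 5 Conclusion and Future Work

The existence of a reference point satisfying the cone avoidance hypothesis is an $\exists\forall\mathbb R$-complete question, even for regular quadratic constraints. No weaker objective-independent hypothesis that supports the same convergence guarantee for (2) escapes this lower bound.

Three questions remain open. The first is whether $\exists\forall\mathbb R$-hardness persists without equality constraints; in that setting we proved $\Sigma_2^p$-hardness. The second is whether testing a given rational point, which lies in $\forall\mathbb R$ and is coNP-hard, is $\forall\mathbb R$-complete. The third, suggested by Example 2, is the complexity of choosing a linear change of variables together with the reference point. Hypotheses that involve the objectives, and quasinormal cone conditions that come with a different homotopy map, are also outside the scope of Theorem 3.

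## References

Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N. (2013). NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Program.* 137, 453–476.

Ahmadi, A.A., Zhang, J. (2020). On the complexity of testing attainment of the optimal value in nonlinear optimization. *Math. Program.* 184, 221–241.

Basu, S., Pollack, R., Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer.

Chow, S.-N., Mallet-Paret, J., Yorke, J.A. (1978). Finding zeroes of maps: homotopy methods that are constructive with probability one. *Math. Comp.* 32, 887–899.

D'Costa, J., Lefaucheux, E., Neumann, E., Ouaknine, J., Worrell, J. (2021). On the complexity of the escape problem for linear dynamical systems over compact semialgebraic sets. *Proc. MFCS 2021*.

Evans, L.C., Gariepy, R.F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

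Feng, G., Lin, Z., Yu, B. (1998). Existence of an interior pathway to a Karush–Kuhn–Tucker point of a nonconvex programming problem. *Nonlinear Anal.* 32, 761–768.

Jungeblut, P., Kleist, L., Miltzow, T. (2024). The complexity of the Hausdorff distance. *Discrete Comput. Geom.* 71, 177–213.

Miettinen, K. (1999). *Nonlinear Multiobjective Optimization*. Kluwer.

Ogunleye, O., Yao, G., Zhang, J., Bui, M. (2026). A homotopy continuation framework for constrained multiobjective optimization. arXiv:2605.00003.

Schaefer, M., Štefankovič, D. (2024). Beyond the existential theory of the reals. *Theory Comput. Syst.* 68, 195–226. Numbering follows arXiv:2210.00571.

Song, W., Yao, G.M. (2008). Homotopy method for a general multiobjective programming problem. *J. Optim. Theory Appl.* 138, 139–153.

Stockmeyer, L.J. (1976). The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1–22.

Zhao, X., Zhang, S.G., Yang, Y.T., Liu, Q.H. (2012). Homotopy method for a general multiobjective programming problem under generalized quasinormal cone condition. *Abstr. Appl. Anal.* 2012, Article 591612.
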